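\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{props}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\begin{center}
{\bf\Large A folk theorem for stochastic games\\ under recursive Epstein-Zin preferences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
We study what patient players with Epstein-Zin preferences can achieve in a finite stochastic game with public monitoring. We assume positive per-period utilities, public randomisation, irreducible state dynamics, the rank conditions of Fudenberg, Levine and Maskin, and the usual interiority condition. The players may differ in risk aversion $\gamma$ and in the inverse elasticity of substitution $\rho$. They may also face long-run risk, modelled as an exogenous regime that changes with probability of order $1-\beta$, where $\beta$ is the discount factor. For all positive $\gamma,\rho\ne1$ and almost all per-period utilities, the set of perfect public equilibrium payoffs converges as $\beta\to1$. The limit is the largest solution of a system of inequalities for support functions. If $\gamma\ge\rho$ for every player, no exceptional utilities occur, provided that there is one regime or the minmax vectors are feasible. With one regime, the same ordering decides efficiency. If it holds for all players, every efficient individually rational payoff is attained in the limit. If it fails for one player, there is a game in which a single lottery strictly Pareto dominates all equilibria for $\beta$ close to one.

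\section{Introduction}

When utility is additive over time, a player ranks a random stream $(r_t)$ of rewards by
$$(1-\beta)\,\E\sum_{t\ge1}\beta^{t-1}r_t.$$
For $\beta$ close to one, alternating between two outcomes is then worth nearly as much as tossing a coin between them. One convex set therefore describes everything that is feasible. The folk theorem says that its individually rational part is the limit of the equilibrium payoff sets. Under suitable conditions, this was proved for repeated games by Fudenberg and Maskin (1986), for public monitoring by Fudenberg et al. (1994), and for stochastic games by Dutta (1995), Fudenberg and Yamamoto (2011) and H\"orner et al. (2011). P\k{e}ski and Wiseman (2015) treated states that change rarely.

The preferences of Kreps and Porteus (1978) and Epstein and Zin (1989) were designed to tell time and risk apart. Here lifetime utility satisfies
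\begin{equation}\label{ez}
V_t=\Big[(1-\beta)u_t^{1-\rho}+\beta\big(\E_tV_{t+1}^{1-\gamma}\big)^{\frac{1-\rho}{1-\gamma}}\Big]^{\frac1{1-\rho}}.
\end{equation}
Alternation averages $V^{1-\rho}$, while a lottery averages $V^{1-\gamma}$. Two notions of convexity now compete, and even the statement of a folk theorem has to be found anew.

For a single decision maker, the dynamic programming theory of (\ref{ez}) is well developed, see Ren and Stachurski (2021), Stachurski and Zhang (2026) and Ja\'skiewicz and Nowak (2024, 2026). Our starting point is Ja\'skiewicz and Nowak (2024). They show that, when $\gamma$ and $\rho$ lie on the same side of one, a change of scale and Minkowski's inequality turn the Bellman operator into a contraction. Their method covers both $\gamma>\rho$ (preference for early resolution of uncertainty) and $\gamma<\rho$ (preference for late resolution), with the same conclusions. We ask what the Bellman equation becomes when several such agents interact, and whether the two orderings still lead to the same theory.

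The closest work on games that we know is Kochov and Song (2023). They consider repeated games with observed actions and recursive preferences. They show that intertemporal trade can enlarge the feasible set, and that patient players can sustain plays along which security levels are respected. They also obtain an anti-folk result for players who like outcomes to be positively correlated over time. Related effects of unequal additive discounting were studied by Lehrer and Pauzner (1999), Chen and Takahashi (2012) and Sugaya (2015). To our knowledge, the limit of the equilibrium payoff sets under (\ref{ez}) has not been identified, even for repeated games with observed actions.

We identify it for finite irreducible stochastic games with positive utilities, public randomisation and public signals satisfying the standard rank conditions. We also allow an exogenous regime whose persistence is comparable with the players' horizon, in the spirit of Bansal and Yaron (2004). The answer is a family $L$ of sets, defined by inequalities that involve neither $\beta$ nor the incentive constraints created by the signals.

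Theorem \ref{t1} shows that every strict solution of these inequalities consists of equilibrium payoffs for large $\beta$, and that every limit of equilibrium payoffs lies in $L$. Under an interiority condition, Theorem \ref{t2} gives convergence to $L$ for almost all utilities. Theorem \ref{t3} removes the word ``almost'' when $\gamma\ge\rho$ for all players and either there is one regime or the minmax vectors are feasible. This includes the case $\rho<1<\gamma$ used in asset pricing. Theorem \ref{t4} shows that, with one regime, the ordering $\gamma\ge\rho$ is exactly what makes efficiency attainable in all these games. Its negative half is in the spirit of the anti-folk result of Kochov and Song (2023).

The proofs use self-generation (Abreu et al., 1990), scores and transfers along hyperplanes (Fudenberg and Levine, 1994; Fudenberg et al., 1994) and blocks of periods (H\"orner et al., 2011). These tools are normally applied at every boundary point of a smooth convex set. That cannot be done here, since some faces of $L$ can be reached only through lotteries, and the score at a point depends on the point itself.

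Section \ref{s2} contains the model and the theorems, which are proved in Section \ref{s3}. Section \ref{s4} solves a prisoner's dilemma explicitly and gives a constant-sum game in which both players gain. Section \ref{s5} concludes.

\section{The model and main results}\label{s2}

\subsection{Preliminaries}

There are $N\ge2$ players. Player $i$ has positive parameters $\rho_i\ne1$ and $\gamma_i\ne1$. The discount factor $\beta$ is common, and $\lambda:=1-\beta$. We write $\one_i$ for the $i$-th unit vector of $\R^N$ and $B$ for the closed unit ball. Inequalities between vectors, weak or strict, hold in every coordinate.

A utility level $V>0$ of player $i$ will be measured in two scales,
$$w=\frac{V^{1-\rho_i}}{1-\rho_i}\in I_i\qquad\mbox{and}\qquad y=\frac{V^{1-\gamma_i}}{1-\gamma_i}\in J_i,$$
where $I_i$ and $J_i$ are open half-lines. Write $y=\varphi_i(w)$ and $\psi_i=\varphi_i^{-1}$. The function $\varphi_i$ is smooth and $\varphi_i'(w)=V^{\rho_i-\gamma_i}$. Thus it is concave if $\gamma_i\ge\rho_i$ and strictly convex otherwise. The maps $\varphi$ and $\psi$ act coordinatewise on $I=\prod_iI_i$ and $J=\prod_iJ_i$. Put
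$$W_i(r,y):=\varphi_i\big(\lambda r+(1-\lambda)\psi_i(y)\big),\qquad f_i(r,y):=\varphi_i'(\psi_i(y))\,(r-\psi_i(y)).$$
Uniformly on compact sets,
\begin{equation}\label{exp}
W_i(r,y)=y+\lambda f_i(r,y)+O(\lambda^2).
\end{equation}

\subsection{The game}

The sets $R$ of {\it regimes}, $S$ of {\it states}, $A_i$ of {\it actions} and $Z$ of {\it signals} are finite. A period that starts with the publicly known pair $(e,s)\in R\times S$ runs as follows.
\begin{itemize}
\item[(i)] A public number $\xi$ is drawn uniformly from $[0,1]$, independently of the past.
\item[(ii)] The players choose $a=(a_i)$ simultaneously, and a public signal $z$ is drawn from $\pi(\cdot|e,s,a)$.
\item[(iii)] Player $i$ receives $u_i(e,s,a_i,z)>0$. We call $r_i:=u_i^{1-\rho_i}/(1-\rho_i)$ her {\it reward}.
\item[(iv)] The next state is drawn from $q(\cdot|e,s,z)$. Independently, the regime moves to $e'\ne e$ with probability $\lambda\Lambda(e,e')$.
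\end{itemize}
The rates $\Lambda(e,e')\ge0$ are fixed, $\Lambda(e,e)=0$, and $\lambda$ is small enough for (iv) to make sense. With one regime we have an ordinary stochastic game. {\it Perfect monitoring} is the case $z=a$.

A {\it public history} is any finite sequence of regimes, states, draws and signals, in the above order. A strategy is a measurable rule choosing a mixed action from the public history and the player's own past actions. It is {\it public} if it uses only the former. Suppose that the opponents of player $i$ use public strategies. Her utility, in the scale $y$, solves at every history
\begin{equation}\label{rec}
Y_{i,t}=\E_tW_i\big(r_{i,t},\widehat Y_{i,t}\big),\qquad \widehat Y_{i,t}:=\E_{t+}Y_{i,t+1}.
\end{equation}
From now on, $\E_t$ conditions on her information before step (i) of period $t$, and $\E_{t+}$ on her information after step (iii). This is recursion (\ref{ez}), evaluated at the start of a period. By Lemma \ref{l1} below it has exactly one solution with values in a compact subset of $J_i$. For one player using a pure policy under perfect monitoring, it is the recursion of Ja\'skiewicz and Nowak (2024).

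\begin{defn}{\rm
A profile of public strategies is a {\it perfect public equilibrium} if, after every public history, no player can raise her utility by changing her strategy. The set of equilibrium utility vectors $(Y_{i,1})_i$ for the initial pair $(e,s)$ is denoted by $\mathcal E_\beta(e,s)$.}
\end{defn}

Fix $(e,s)$ and a profile $\alpha$ of independent mixed actions. Let $\Pi_i(\alpha)$ be the matrix with rows $\pi(\cdot|e,s,a_i,\alpha_{-i})$, $a_i\in A_i$. The profile has {\it individual full rank} if each $\Pi_i(\alpha)$ has rank $|A_i|$. It has {\it pairwise full rank for $i,j$} if the rows of $\Pi_i(\alpha)$ and $\Pi_j(\alpha)$ together have rank $|A_i|+|A_j|-1$. We impose the standard conditions.
\begin{itemize}
\item[(A1)] For each fixed regime, every pure stationary profile induces an irreducible Markov chain on $S$.
\item[(A2)] At each $(e,s)$, every pure profile has individual full rank, and for each $i\ne j$ some mixed profile has pairwise full rank for $i,j$.
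\end{itemize}
Perfect monitoring implies (A2).

We need some facts about the additive game with rewards $r$ in a fixed regime $e$. Let $P(e)\subset I$ be the convex hull of the long-run average reward vectors of pure stationary profiles, and let $k_e^0(\nu):=\max_{p\in P(e)}\nu\cdot p$. Under (A1), for every $\nu\in\R^N$ there is $c:S\to\R$ with
\begin{equation}\label{bias}
k^0_e(\nu)+c(s)=\max_a\E_{s,a}\big[\nu\cdot r+c(s')\big],\qquad s\in S,
\end{equation}
see Chapter 8 in Puterman (1994). For each $i$ there are also a number $m_i(e)$, the {\it minmax value}, and $b:S\to\R$ with
\begin{equation}\label{mm}
m_i(e)+b(s)=\min_{\alpha_{-i}}\max_{a_i}\E_{s,a_i,\alpha_{-i}}\big[r_i+b(s')\big],\qquad s\in S.
\end{equation}
Indeed, (A1) bounds mean hitting times uniformly over stationary profiles. Hence the solutions of the discounted version of (\ref{mm}) have bounded span, and one lets the discount vanish. The number $m_i(e)$ is the growth rate of the iterates of the operator in (\ref{mm}). So it is unique, is continuous in $r$, commutes with increasing affine changes of $r_i$, and lies between $\min_{P(e)}p_i$ and $\max_{P(e)}p_i$.

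By (\ref{bias}), all limits of normalised additive discounted payoffs lie in $P(e)$. Taking limits of discounted equilibria (Fink, 1964), we see that $P(e)$ contains a point $p\ge m(e)$. The interiority condition asks for more.
\begin{itemize}
\item[(A3)] For each $e$, the interior of $P(e)$ contains a point $p^\circ(e)>m(e)$.
\end{itemize}

\subsection{The limit set}

Put $k_e(\nu):=\nu_im_i(e)$ if $\nu$ is a negative multiple of some $\one_i$, and $k_e(\nu):=k_e^0(\nu)$ otherwise. For $y\in J$ and $n\ne0$ define
\begin{equation}\label{H}
H_e(y,n):=k_e(\nu)-\nu\cdot\psi(y),\qquad\mbox{where }\ \nu_i=n_i\varphi_i'(\psi_i(y_i)).
\end{equation}
Replacing $k_e$ by $k_e^0$ gives the continuous function
$$H^0_e(y,n)=\max_{p\in P(e)}n\cdot f(p,y)\ \ge\ H_e(y,n).$$
On unit vectors the two can differ only at $n=-\one_i$, where $H_e(y,-\one_i)=-f_i(m_i(e),y_i)$.

A {\it family} is a collection $K=(K_e)_{e\in R}$ of non-empty compact convex subsets of $J$. We associate with it the functions
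$$h_e(n):=\max_{y\in K_e}n\cdot y,\qquad G_e(n):=\sum_{e'}\Lambda(e,e')\big(h_{e'}(n)-h_e(n)\big).$$

\begin{defn}{\rm
A family $K$ is {\it viable} if, for every $e$ and every unit vector $n$, there is $y\in K_e$ such that
\begin{equation}\label{via}
n\cdot y=h_e(n)\qquad\mbox{and}\qquad H_e(y,n)+G_e(n)\ge0.
\end{equation}
It is {\it strictly viable} if $0$ can be replaced by a constant $\eta>0$. It is {\it feasible} if (\ref{via}) holds with $H^0$ in place of $H$.}
\end{defn}

Where $h_e$ is differentiable, (\ref{via}) is the Hamilton-Jacobi inequality $H_e(\nabla h_e(n),n)+G_e(n)\ge0$. Its largest solution is found by iteration. Given a family $K$, let
\begin{align*}
\sigma_e(n)&:=\max\Big\{n\cdot y:\ y\in K_e,\ H_e(y,n)+\sum_{e'}\Lambda(e,e')\big(h_{e'}(n)-n\cdot y\big)\ge0\Big\},\\
(\Phi K)_e&:=\{y\in K_e:\ n\cdot y\le\sigma_e(n)\mbox{ for all }n\ne0\}.
\end{align*}
Let $D:=\prod_i[\varphi_i(\min r_i),\varphi_i(\max r_i)]$, regarded also as a constant family.

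\begin{props}\label{p1}
Under (A1) there is a largest viable family $L$. The families $\Phi^jD$ are well defined and decrease to $L$.
\end{props}

With one regime and $\gamma_i=\rho_i$ for all $i$, one step suffices, and $L$ is the classical set $\{p\in P:p\ge m\}$.

\subsection{Main results}

\begin{them}\label{t1}
Assume (A1) and (A2).\\
$(a)$ If $K$ is strictly viable, then $K_e\subset\mathcal E_\beta(e,s)$ for all $(e,s)$ and all $\beta$ close to one.\\
$(b)$ If $\beta_j\to1$, $y^j\in\mathcal E_{\beta_j}(e,s)$ and $y^j\to y$, then $y\in L_e$.
\end{them}

The next two theorems close the gap between these bounds. Their common conclusion is that
\begin{equation}\label{conv}
\lim_{\beta\to1}\mathcal E_\beta(e,s)=L_e\quad\mbox{in the Hausdorff metric, for all }(e,s).
\end{equation}

\begin{them}\label{t2}
Assume (A1) and (A2), and fix all data except $u=(u_i)$. Then (\ref{conv}) holds for Lebesgue almost every $u$ satisfying (A3).
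\end{them}

\begin{them}\label{t3}
Assume (A1)--(A3) and $\gamma_i\ge\rho_i$ for all $i$. If there is one regime, or if $m(e)\in P(e)$ for every $e$, then (\ref{conv}) holds.
\end{them}

The condition $m(e)\in P(e)$ holds, for example, in risk-sharing games in which autarky minmaxes all players at once.

\begin{them}\label{t4}
Consider games with one regime.\\
$(a)$ Assume (A1)--(A3) and $\gamma_i\ge\rho_i$ for all $i$. Then
$$\{w\in P:w\ge m\}\subset\psi(L)\subset\{w\in P-\R^N_+:w\ge m\}.$$
Moreover, let $y$ be a limit, as $\beta\to1$, of utility vectors of arbitrary public profiles. If $\psi(y)\ge m$, then $y\le y'$ for some $y'\in L$.\\
$(b)$ Assume $\gamma_i<\rho_i$ for some $i$. Then there is a repeated game with perfect monitoring that satisfies (A1)--(A3) and has the following property. Some public profile has a utility vector $y^*$ independent of $\beta$, and there is $\varepsilon_0>0$ such that, for all $\beta$ close to one, every equilibrium gives each player $j$ at most $y_j^*-\varepsilon_0$.
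\end{them}

\section{Proofs of Theorems \ref{t1}--\ref{t4}}\label{s3}

We begin with two lemmas. The first uses the logarithmic (Thompson) metric, as in Marinacci and Montrucchio (2010). It concerns one player, whose index is omitted. Its hypotheses are understood to hold at every history.

\begin{lema}\label{l1}
Consider (\ref{rec}) for a reward process with values in a compact set.\\
$(a)$ There is a unique solution $Y$ with relatively compact range. The values of $\psi(Y)$ lie between the infimum and the supremum of the rewards.\\
$(b)$ Let an adapted process $X$ take values in a compact set and satisfy $X_t\ge\E_tW(r_t,\E_{t+}X_{t+1})-\varepsilon$, where $\varepsilon\ge0$. Then $X\ge Y-C\varepsilon/\lambda$, where $C$ depends only on $\gamma$, $\rho$ and the compact sets. The symmetric upper bound also holds.\\
$(c)$ If $u_t\le\kappa u_t'$ for all $t$, then the corresponding utilities satisfy $V\le\kappa V'$ in the original scale.
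\end{lema}

\noindent{\bf Proof}\ \ Choose $[v_0,v_1]\subset(0,\infty)$ containing all the quantities involved, expressed in the original scale. Write the right-hand side of (\ref{rec}) as an operator $\mathcal T$ in the coordinate $\log V$. It preserves the range $[\log v_0,\log v_1]$. In this coordinate, certainty equivalents are monotone and commute with the addition of constants. The derivative of the aggregator is
$$\frac{\beta V^{1-\rho}}{\lambda u^{1-\rho}+\beta V^{1-\rho}}\le1-\kappa_0\lambda,\qquad\kappa_0:=(v_0/v_1)^{|1-\rho|}.$$
Therefore $\sup(\mathcal Tx'-\mathcal Tx)^+\le(1-\kappa_0\lambda)\sup(x'-x)^+$, and Banach's theorem gives $(a)$. For $(b)$, take for $x'$ the fixed point and for $x$ the image of $X$, and note that the change of coordinate is bi-Lipschitz on compact sets. Part $(c)$ follows from $(b)$ and the homogeneity of (\ref{ez}). $\Box$

\begin{lema}\label{l2}
For each $x:R\to I$, the system
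\begin{equation}\label{sys}
f(x(e),y(e))+\sum_{e'}\Lambda(e,e')\big(y(e')-y(e)\big)=0,\qquad e\in R,
\end{equation}
has a unique solution $y=\Psi x:R\to J$. The utility of the reward stream $(x(e_t))$ is $\Psi x+O(\lambda)$. The map $\Psi$ is continuous, and $x<x'$ implies $\Psi x<\Psi x'$. If the left-hand side of (\ref{sys}) is non-positive for all $e$, then $y\ge\Psi x$.
\end{lema}

\noindent{\bf Proof}\ \ The utility $y^\lambda$ of the stream depends only on the current regime. By (\ref{exp}) it solves (\ref{sys}) up to $O(\lambda)$, so its limit points are solutions. Conversely, any solution satisfies (\ref{rec}) up to $O(\lambda^2)$, and is therefore within $O(\lambda)$ of $y^\lambda$ by Lemma \ref{l1}$(b)$. The one-sided version of this argument gives the last claim. Continuity and strict monotonicity follow from Lemma \ref{l1}$(c)$. $\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{p1}}\ \ Take $x(e)\in P(e)$ with $x(e)\ge m(e)$. Then $H_e(y,n)\ge n\cdot f(x(e),y)$, so the singletons $\{\Psi x(e)\}$ form a viable family.

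Let $K$ be viable. Apply (\ref{via}) to $n=\pm\one_i$ and to a regime maximising $h_e(n)$. There $G_e(n)\le0$, so $H_e(y,n)\ge0$. It follows that $K_e\subset D$ for all $e$. Next, if $K\subset K'$, then the point in (\ref{via}) is admissible in the definition of $\sigma_e(n)$ for $K'$. Hence $K\subset\Phi K'$. The families $K^j=\Phi^jD$ are thus well defined, and their intersection $L$ contains every viable family.

Fix $e$ and $n$, and let $y^j$ attain $\sigma_e(n)$ for $K^j$. Then $n\cdot y^j\ge\max_{y\in L_e}n\cdot y$. The support functions of $K^j$ converge to those of $L$, and $H_e(\cdot,n)$ is continuous. So any limit point of $(y^j)$ lies in $L_e$ and satisfies (\ref{via}) for $L$. $\Box$

\medskip
For a function $c$ on $S$, we write $\bar c(s,z):=\sum_{s'}q(s'|e,s,z)c(s')$ when the regime $e$ is fixed.

\medskip
\noindent{\bf Proof of Theorem \ref{t1}$(a)$}\ \ Let $K$ be strictly viable with constant $\eta$.

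{\it Step 1: reduction to good boundary points.} Let $\mathcal N_e$ be the compact set of pairs $(y,n)$ such that $y\in K_e$, $|n|=1$, $n\cdot y=h_e(n)$ and $H_e^0(y,n)+G_e(n)\ge\eta$. Every unit vector occurs in some pair. Also $H_e+G_e\ge\eta$ on $\mathcal N_e$, because $H_e(y,-\one_i)$ depends only on $y_i$.

We claim that the face $F=\{y\in K_e:n\cdot y=h_e(n)\}$ equals $\co\{y:(y,n)\in\mathcal N_e\}$. Take $v\in\R^N$ and pairs $(y^j,n^j)\in\mathcal N_e$ with $n^j$ a positive multiple of $n+v/j$. For $y'\in F$ we have $(n+v/j)\cdot(y^j-y')\ge0$ and $n\cdot(y^j-y')\le0$. Hence $v\cdot y^j\ge v\cdot y'$. A limit point $y$ of $(y^j)$ satisfies $(y,n)\in\mathcal N_e$ and maximises $v\cdot y$ over $F$. The two compact convex sets thus have the same support function, which proves the claim.

Now replace $K_e$ by $K_e+\varepsilon B$, and each $(y,n)\in\mathcal N_e$ by $(y+\varepsilon n,n)$. This leaves $G_e$ unchanged. For a small fixed $\varepsilon>0$, the new sets lie in $J$ and have the following properties.
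\begin{itemize}
\item $K_e$ is the convex hull of the points $y$ occurring in $\mathcal N_e$.
\item If $(y,n)\in\mathcal N_e$, then $n\cdot y=h_e(n)$, $H_e(y,n)+G_e(n)>0$ and $y-\varepsilon n+\varepsilon B\subset K_e$.
\end{itemize}
We prove the assertion for this larger family.

{\it Step 2: the linearised incentive problem.} Fix $e$ and $(y^\circ,n^\circ)\in\mathcal N_e$. Let $\nu$ be as in (\ref{H}), $w^\circ=\psi(y^\circ)$ and $\delta=H_e(y^\circ,n^\circ)+G_e(n^\circ)>0$. For $e'\ne e$ choose $y^{e'}\in K_{e'}$ with $n^\circ\cdot y^{e'}=h_{e'}(n^\circ)$. Put $g=\sum_{e'}\Lambda(e,e')(y^{e'}-y^\circ)$, so that $n^\circ\cdot g=G_e(n^\circ)$. If $n^\circ=-\one_i$, let $c=\nu_ib$ with $b$ from (\ref{mm}). Otherwise take $c$ from (\ref{bias}).

For each $s$ we shall find a profile $\alpha$ with individual full rank such that
\begin{equation}\label{near}
\E_{s,\alpha}[\nu\cdot r+\bar c]-c(s)\ge k_e(\nu)-\delta/2.
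\end{equation}
We shall also find vectors $x(z)\in\R^N$, $z\in Z$, such that
\begin{align}
d_l(a_l)&:=\E_{s,a_l,\alpha_{-l}}\big[x_l(z)+f_l(r_l,y_l^\circ)\big]+g_l\le0,\label{ic}\\
n^\circ\cdot x(z)&=\bar c(s,z)-\E_{s,\alpha}\big[\nu\cdot(r-w^\circ)+\bar c\big]-n^\circ\cdot g\label{hyp}
\end{align}
for all $l$, $a_l$ and $z$, with equality in (\ref{ic}) on the support of $\alpha_l$. Note that (\ref{hyp}) by itself implies
\begin{equation}\label{comp}
\sum_ln^\circ_l\sum_{a_l}\alpha_l(a_l)d_l(a_l)=0.
\end{equation}
Minors are polynomials in the mixed actions. Hence a rank condition that holds at one point of a product of simplices holds on an open dense subset of it.

Suppose first that $n_i^\circ n_j^\circ\ne0$ for some $i\ne j$. Choose $\alpha$ close to a maximiser in (\ref{bias}), with individual full rank and with pairwise full rank for $i,j$. Then (\ref{near}) holds. For $l\ne i,j$ choose $x_l$ so that $d_l=0$, and use (\ref{hyp}) to express $x_j$ through $x_i$. The affine map $x_i\mapsto(d_i,d_j)$ has rank $|A_i|+|A_j|-1$. By (\ref{comp}), its image lies in a linear subspace of that dimension. So the image contains zero.

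Suppose next that $n^\circ=\pm\one_i$. For the plus sign, let $\alpha$ be a pure maximiser in (\ref{bias}). For the minus sign, take $\alpha_{-i}$ close to a minimiser in (\ref{mm}) and such that $(a_i,\alpha_{-i})$ has individual full rank for every $a_i$. Then let $\alpha_i$ be a pure best reply in (\ref{mm}). In both cases (\ref{near}) holds and (\ref{hyp}) determines $x_i$. Substitution gives
$$d_i(a_i)=\pm\big(\E_{s,a_i,\alpha_{-i}}[\nu\cdot r+\bar c]-\E_{s,\alpha}[\nu\cdot r+\bar c]\big)\le0.$$
For $l\ne i$, individual full rank allows us to make $d_l=0$.

In all cases, (\ref{near}) and (\ref{hyp}) yield
\begin{equation}\label{drift}
n^\circ\cdot x(z)\le\bar c(s,z)-c(s)-\delta/2,\qquad z\in Z.
\end{equation}

{\it Step 3: exact incentives.} Suppose that a vector $y$ near $y^\circ$ is promised at $(e,s)$. If the regime moves to $e'$, we promise $y^{e'}$ for the next period. Otherwise we promise
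$$y'(z,s')=y+\lambda\big[\widetilde x(z)+(c(s')-\bar c(s,z))n^\circ\big],$$
where $\widetilde x$ is still to be chosen. The expected promise given $z$ is
$$\widehat y(z)=y+\lambda\widetilde x(z)+\lambda\sum_{e'}\Lambda(e,e')\big(y^{e'}-y-\lambda\widetilde x(z)\big).$$
The function $\E_{s,a_l,\alpha_{-l}}W_l(r_l,\widehat y_l(z))-y_l$ is smooth in $(\widetilde x_l,y_l,\lambda)$ and vanishes at $\lambda=0$. Its quotient by $\lambda$ is therefore smooth. At $(y,\lambda)=(y^\circ,0)$, the vector of these quotients equals $d_l+\Pi_l(\alpha)(\widetilde x_l-x_l)$. Since $\Pi_l(\alpha)$ is surjective, the implicit function theorem gives a continuous solution $\widetilde x=\widetilde x(y,\lambda)$, with $\widetilde x(y^\circ,0)=x$, of
\begin{equation}\label{exact}
\E_{s,a_l,\alpha_{-l}}W_l\big(r_l,\widehat y_l(z)\big)=y_l+\lambda d_l(a_l)\qquad\mbox{for all }l\mbox{ and }a_l.
\end{equation}
Thus $\alpha$ delivers exactly $y$, and no action gives any player more. By (\ref{drift}), there are $C,\varepsilon_1>0$ such that, for $|y-y^\circ|<2\varepsilon_1$, small $\lambda$ and all $s,z,s'$,
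\begin{equation}\label{step}
|y'-y|\le C\lambda,\qquad n^\circ\cdot(y'-y)\le\lambda\big[c(s')-c(s)-\delta/4\big].
\end{equation}

{\it Step 4: blocks.} Choose an integer $T$ with $T\delta/4\ge2\max|c|+2$. Let $(y,n)\in\mathcal N_e$ satisfy $|y-y^\circ|<\varepsilon_1$ and $|n-n^\circ|<1/(CT)$. Starting from $y$, apply Step 3 for $T$ periods, stopping earlier if the regime changes. This is possible when $CT\lambda<\varepsilon_1$. After a change to $e'$, the promise is in $K_{e'}$. Otherwise, by (\ref{step}), the final promise is $y+\lambda\Delta$ with $|\Delta|\le CT$ and $n^\circ\cdot\Delta\le-2$. Then $n\cdot\Delta\le-1$, and
$$|\varepsilon n+\lambda\Delta|^2\le\varepsilon^2-2\varepsilon\lambda+C^2T^2\lambda^2\le\varepsilon^2$$
for small $\lambda$. So the final promise lies in $y-\varepsilon n+\varepsilon B\subset K_e$.

Finitely many such neighbourhoods cover the compact sets $\mathcal N_e$. Hence, for all small $\lambda$, a block is available at every pair of every $\mathcal N_e$ and in every state. Given a promise in $K_e$, use $\xi$ to select one of finitely many points occurring in $\mathcal N_e$, with that promise as their mean. Play the corresponding block, and repeat. Only finitely many promises occur at each date, so the resulting public profile is measurable.

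The promises stay in a compact subset of $J$. By (\ref{exact}), they satisfy (\ref{rec}) under the profile. Under any deviation of player $l$, their $l$-th coordinate satisfies the hypothesis of Lemma \ref{l1}$(b)$ with zero error. The lemma shows that the promises are the true utilities and that no deviation is profitable after any public history. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t1}$(b)$}\ \ For each regime $e$, let $K^j_e\subset D$ be the closed convex hull of $\bigcup_s\mathcal E_{\beta_j}(e,s)$. These sets are non-empty, since continuations of an equilibrium are equilibria. Along a subsequence they converge to a family $K$. It suffices to prove that $K$ is viable.

Fix $e$, a unit vector $n$ and a function $c$ on $S$. Write $\lambda=1-\beta_j$ and
$$M_j=\sup\{n\cdot Y-\lambda c(s):\ s\in S,\ Y\in\mathcal E_{\beta_j}(e,s)\}.$$
Then $M_j\to h_e(n)$. Choose a state $s$ and an equilibrium, both depending on $j$, whose payoff $Y$ satisfies
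\begin{equation}\label{top}
n\cdot Y\ge M_j+\lambda c(s)-\lambda^2.
\end{equation}
Its expected continuation payoff $\widehat Y(\xi,z)$ after the first period is within $o(1)$ of $K_e$. Uniformly in $\xi$ and $z$, it satisfies
\begin{equation}\label{cont}
n\cdot\widehat Y\le M_j+\lambda\big[\bar c(s,z)+G_e(n)+o(1)\big].
\end{equation}

Suppose that $n\cdot y$ has a unique maximiser $y^\circ$ on $K_e$. Let $\nu$ correspond to $(y^\circ,n)$ as in (\ref{H}), and take $c$ from (\ref{bias}). By (\ref{exp}), $Y=\E[\widehat Y+\lambda f(r,\widehat Y)]+O(\lambda^2)$. Hence $\E[n\cdot\widehat Y]\to h_e(n)$, and uniqueness of the maximiser forces $\widehat Y\to y^\circ$ in probability. Using (\ref{cont}) and then (\ref{bias}), we get
\begin{align*}
n\cdot Y&\le M_j+\lambda\big(\E[\nu\cdot r+\bar c]-\nu\cdot\psi(y^\circ)+G_e(n)+o(1)\big)\\
&\le M_j+\lambda\big(c(s)+H^0_e(y^\circ,n)+G_e(n)+o(1)\big).
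\end{align*}
Comparison with (\ref{top}) gives $H_e^0(y^\circ,n)+G_e(n)\ge0$. Directions with a unique maximiser are the points of differentiability of $h_e$, so they are dense. By compactness and the continuity of $H^0_e$ and $G_e$, the family $K$ is feasible.

It remains to treat $n=-\one_i$. Put $\ell=-h_e(n)$, $w=\psi_i(\ell)$ and $c=-\varphi_i'(w)b$, with $b$ from (\ref{mm}). In the first period, let player $i$ use a best reply in (\ref{mm}) to the mixed actions prescribed after $\xi$. Afterwards she conforms. Inequality (\ref{cont}) bounds $\widehat Y_i$ from below by a quantity that tends to $\ell$. The equilibrium property, the monotonicity of $W_i$, (\ref{exp}) and (\ref{mm}) give
\begin{align*}
Y_i&\ge-M_j+\lambda\big(\varphi_i'(w)\,\E[r_i+\bar b-w]-G_e(n)+o(1)\big)\\
&\ge-M_j+\lambda\big(-c(s)+f_i(m_i(e),\ell)-G_e(n)+o(1)\big).
\end{align*}
Together with (\ref{top}), this yields $-f_i(m_i(e),\ell)+G_e(n)\ge0$, which is (\ref{via}). $\Box$

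\medskip
Under (A3), define for $\tau\in(0,1]$ the shrunken rewards
$$r^\tau:=\tau r+(1-\tau)p^\circ,$$
where $p^\circ$ is the reward equal to $p^\circ(e)$ throughout regime $e$. A superscript $\tau$ marks objects built from $r^\tau$. Thus $P^\tau=\tau P+(1-\tau)p^\circ$ and $m^\tau=\tau m+(1-\tau)p^\circ$.

\begin{lema}\label{l3}
Assume (A1)--(A3). The families $L^\tau$ increase with $\tau$. If $\bigcup_{\tau<1}L^\tau_e$ is dense in $L_e$ for every $e$, then (\ref{conv}) holds.
\end{lema}

\noindent{\bf Proof}\ \ We have $k_e^\tau(\nu)=k_e(\nu)-(1-\tau)\big(k_e(\nu)-\nu\cdot p^\circ(e)\big)$. By (A3), the last bracket is at least $\kappa|\nu|$ for some $\kappa>0$. Moreover, $|\nu|$ in (\ref{H}) is bounded away from zero for $y\in D$ and $|n|=1$. So $L^\tau$ increases with $\tau$, and for $\tau<1$ it is strictly viable in the original game. Now apply both parts of Theorem \ref{t1} and the compactness of $D$. $\Box$

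\medskip
\noindent{\bf Proof of Theorem \ref{t2}}\ \ The map $u\mapsto r$ is a diffeomorphism, so we may work with $r$. The points $p^\circ(e)$ in (A3) can be taken rational. It therefore suffices to fix $p^\circ$ and consider the open set $\mathcal O$ of rewards that satisfy (A3) with this $p^\circ$. If $r\in\mathcal O$, then $r^\tau\in\mathcal O$ for all $\tau\in(0,1]$.

Fix $e$ and a rational vector $n$. Let $\chi(r)$ be the maximum of $n\cdot y$ over the set $L_e$ of the game with rewards $r$. For each fixed direction, $H_e$ is jointly continuous in $y$ and $r$. Hence Hausdorff limits of viable families, along convergent rewards, are viable. It follows that $\chi$ is upper semicontinuous. By Lemma \ref{l3}, it is non-decreasing along rays from $p^\circ$. The set
$$\{r\in\mathcal O:\ \chi(r)>\lim_{\tau\uparrow1}\chi(r^\tau)\}$$
is thus Borel and meets each such ray in a countable set. Integration in polar coordinates shows that it is null.

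Outside the union of these countably many null sets, $L_e$ and the closure of $\bigcup_{\tau<1}L_e^\tau$ have the same support function. Lemma \ref{l3} completes the proof. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t3}}\ \ We verify the density condition of Lemma \ref{l3}. A {\it plan} is a process $p_t\in P(e_t)$ that depends on the regimes and public draws up to period $t$. It is evaluated by (\ref{rec}) with $r_t=p_t$.

In the scale $w$, each continuation utility is a concave function of the plan. To see this, put $\theta=(1-\gamma_i)/(1-\rho_i)$. If $\rho_i<1$, then $\theta\le1$ and $\psi_i(\E\varphi_i(w))=(\E w^\theta)^{1/\theta}$. If $\rho_i>1$, then $\theta\ge1$ and $\psi_i(\E\varphi_i(w))=-(\E|w|^\theta)^{1/\theta}$. By Minkowski's inequality and its reverse form, this functional is concave in both cases. It is also increasing. So concavity passes through the iterations of (\ref{rec}) and to their limit.

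For a family $K\subset D$, let $(\mathcal BK)_e$ be the convex hull of the points
$$W\Big(p,\ y+\lambda\sum_{e'}\Lambda(e,e')(y^{e'}-y)\Big),\qquad p\in P(e),\ y\in K_e,\ y^{e'}\in K_{e'}.$$
This set is compact. By (\ref{exp}), its support function at a unit vector $n$ is
\begin{equation}\label{supp}
\max_{y\in K_e}\Big\{n\cdot y+\lambda\Big[H_e^0(y,n)+\sum_{e'}\Lambda(e,e')\big(h_{e'}(n)-n\cdot y\big)\Big]\Big\}+O(\lambda^2),
\end{equation}
uniformly in $K$ and $n$. This has two consequences. First, $L_e\subset(\mathcal BL)_e+O(\lambda^2)B$. Second, if $K^\lambda\subset\mathcal BK^\lambda$ and $K^\lambda\to K$ along a sequence $\lambda\to0$, then $K$ is feasible. Indeed, at a maximiser in (\ref{supp}) for $K^\lambda$, the number $n\cdot y$ is within $O(\lambda)$ of its maximum over $K_e^\lambda$, and the square bracket is at least $-O(\lambda)$. Both facts pass to the limit.

Fix points $\bar y(e)\in L_e$, $e\in R$, and $\tau<1$. Iterating the first consequence, we obtain a plan together with promises in $L$. The promises start at $\bar y(e)$ when the initial regime is $e$, and they satisfy (\ref{rec}) up to $O(\lambda^2)$. By Lemma \ref{l1}$(b)$, all continuation utilities of the plan are within $O(\lambda)$ of the promises. Moreover, (\ref{via}) for $n=-\one_i$ and the last claim of Lemma \ref{l2} show that all points of $L_e$ are at least $\Psi m(e)$.

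Now replace $p_t$ by $\tau p_t+(1-\tau)p^\circ(e_t)\in P^\tau(e_t)$. By Lemma \ref{l1}$(c)$, utilities change by $O(1-\tau)$, uniformly in $\lambda$. By concavity and Lemma \ref{l2}, every new continuation utility $y$ in regime $e$ satisfies $\psi(y)\ge\underline w(e)-O(\lambda)$, where
$$\underline w(e):=\tau\psi(\Psi m(e))+(1-\tau)\psi(\Psi p^\circ(e))>\psi(\Psi m(e)).$$
Let $K_e^\lambda$ be the closed convex hull of these continuation utilities. Then $K^\lambda\subset\mathcal B^\tau K^\lambda$. Let $K$ be a limit along a sequence $\lambda\to0$. By the second consequence, $K$ is feasible for $r^\tau$. Also $\psi\ge\underline w(e)$ on $K_e$, and $K_e$ contains a point within $O(1-\tau)$ of $\bar y(e)$. It remains to show that $K\subset L^{\tau'}$ for some $\tau'<1$.

With one regime, $G=0$ and $\underline w=m^\tau$. So $K$ is viable for $r^\tau$.

Suppose instead that $m(e)\in P(e)$ for all $e$. By continuity of $\Psi$, there is $\tau'\in(\tau,1)$ such that $\mu:=\Psi m^{\tau'}$ satisfies $\psi(\mu(e))\le\underline w(e)$ for all $e$. Both $K$ and the family of singletons $\{\mu(e)\}$ are feasible for $r^{\tau'}$, because $P^\tau\subset P^{\tau'}$ and $m^{\tau'}\in P^{\tau'}$. Then $K'_e=\co(K_e\cup\{\mu(e)\})$ is feasible too: for given $e$ and $n$, use whichever of the two families has the larger $h_e(n)$. In the directions $-\one_i$, the support functions of $K'$ are those of the singletons. So (\ref{via}) holds there with equality, by (\ref{sys}). Hence $K\subset K'\subset L^{\tau'}$. $\Box$

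\medskip
\noindent{\bf Proof of Theorem \ref{t4}}\ \ $(a)$ If $p\in P$ and $p\ge m$, then $\{\varphi(p)\}$ is viable. This gives the first inclusion. For a public profile, let $U_t$ be the vector of normalised additive discounted continuation rewards. By Jensen's inequality, each $\varphi_i(U_{i,t})$ satisfies the hypothesis of Lemma \ref{l1}$(b)$ with zero error. Hence $\psi(Y_1)\le U_1$. All limit points of $U_1$ lie in $P$, so every limit $y$ of utility vectors has $\psi(y)\le p$ for some $p\in P$. If also $\psi(y)\ge m$, then $y\le\varphi(p)\in L$. Finally, by Theorem \ref{t3} every $y\in L$ is such a limit, and $\psi(y)\ge m$ by (\ref{via}). This gives the second inclusion.

$(b)$ We may assume that $\gamma_1<\rho_1$. Fix $m\in I$. Each player $j$ chooses $a_j\in\{0,1\}$ and, with indices modulo $N$, receives
$$r_j(a)=m_j+d_jX_j(a),\qquad X_j(a)=(1+\varepsilon)a_{j-1}-a_j.$$
Here $\varepsilon\in(0,1]$ and $0<d_j\le d$. We have $|X_j|\le2$ and $\sum_jX_j\le N\varepsilon$, and the minmax vector is $m$. The linear map $a\mapsto X$ is invertible, so the image of the centre of the cube $[0,1]^N$ verifies (A3). Choose $d$ so small that, whenever $d_j\le d$ and $|x|\le2$, we have $m_j+d_jx\in I_j$ and
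$$|\omega_j(x)-1|\le|x|/8,\qquad\mbox{where }\ \omega_j(x):=\varphi_j'(m_j+d_jx)/\varphi_j'(m_j).$$

We first bound $L$. Write its points as $y_j=\varphi_j(m_j+d_jx_j)$, where $0\le x_j\le2$. Put $n_j=1/(d_j\varphi_j'(m_j))$. By (\ref{via}), some maximiser of $n\cdot y$ on $L$ and some profile $a$ satisfy $\sum_j\omega_j(x_j)(X_j(a)-x_j)\ge0$. Therefore
$$\tfrac34\sum_jx_j\le N\varepsilon+\tfrac14\sum_jx_j,$$
that is, $\sum_jx_j\le2N\varepsilon$. On $L$, the quantity $n\cdot(y-\varphi(m))$ lies between $\frac34\sum_jx_j$ and $\frac54\sum_jx_j$. Consequently $x_j\le4N\varepsilon$ for all $j$ and all points of $L$.

Now let the first public draw select the actions once and for all, independently across players, with $a_j=1$ having probability $\frac12-j\zeta$. The utilities are $y_j^*=\E\varphi_j(r_j)$ for every $\beta$. Let $x_j^*$ be their coordinates as above. They increase with $\varepsilon$, so we evaluate them at $\varepsilon=0$. Put $d_1=d$. For $\zeta=0$, the variable $X_1$ has mean zero and is not constant, so $x_1^*>0$ by strict convexity of $\varphi_1$. Fix a small $\zeta>0$ that preserves this inequality. For $j\ge2$ we have $x_j^*\to\E X_j=\zeta$ as $d_j\to0$, so we can fix $d_j$ with $x_j^*>0$. Finally, choose $\varepsilon>0$ with $4N\varepsilon$ smaller than all these numbers. Then $y<y^*$ for all $y$ in the compact set $L$, and Theorem \ref{t1}$(b)$ finishes the proof. $\Box$

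\section{Examples and remarks}\label{s4}

Both examples are repeated games with perfect monitoring. Positive constant factors in the scales $w$ and $y$ do not affect viability, and we drop them.

\begin{ex}{\rm
Let both players have $\rho=3/4$ and $\gamma=1/2$, so that $w=V^{1/4}$ and $y=w^2$. Consider the prisoner's dilemma with rewards
$$\begin{array}{c|cc}&C&D\\\hline C&(9,9)&(2,14)\\ D&(14,2)&(6,6)\end{array}$$
Here $m=(6,6)$ and $f_i=2w_i(r_i-w_i)$. We claim that
$$\lim_{\beta\to1}\mathcal E_\beta=L=\{y:\ y_1\ge36,\ y_2\ge36,\ y_1+y_2\le180\}.$$

Condition (\ref{via}) in the direction $(1,1)$ gives a maximiser of $y_1+y_2=|w|^2$ on $L$ such that $|w|^2\le p\cdot w$ for one of the four reward vectors $p$. For the diagonal entries, this implies $|w|^2\le162$. For $p=(2,14)$, the point $w$ lies in the disc with centre $(1,7)$ and radius $\sqrt{50}$, so $w_1+w_2\le18$. Since $w_1\ge6$,
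$$|w|^2\le2w_1+14w_2\le252-12w_1\le180.$$
The case $p=(14,2)$ is symmetric. Thus $L$ is contained in the stated triangle.

Conversely, take the triangle whose vertices are the images under $\varphi$ of $(6+\varepsilon,6+\varepsilon)$, $(6+\varepsilon,12-2\varepsilon)$ and $(12-2\varepsilon,6+\varepsilon)$, with $\varepsilon>0$ small. The first point is interior to $P$. At the second, $p=(2,14)$ gives $f_1<0$ and $f_1+f_2=20\varepsilon-10\varepsilon^2>0$. The normal cone there is generated by $(-1,0)$ and $(1,1)$, so $n\cdot f>0$ for all its unit vectors. The third vertex is symmetric. All three points exceed $m$, so the triangle is strictly viable. Theorem \ref{t1} proves the claim.

The best symmetric payoff in the classical set is $y_i=81$, from permanent cooperation. The best symmetric limit equilibrium payoff is $90$. A coin tossed once between $(C,D)$ and $(D,C)$ gives $100$. The limit set is therefore strictly larger than the classical one, and strictly smaller than the set of attainable individually rational payoffs.}
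\end{ex}

\begin{ex}{\rm
Let $\rho=3/4$ and $\gamma=1/4$ for both players, so that $y=w^3$. Take matching pennies with rewards $(9,1)$ and $(1,9)$. Then $m=(5,5)$, and $w_1+w_2=10$ along every deterministic play. Assumption (A3) fails, but Theorem \ref{t1} does not use it.

Let $K$ be the segment joining $\varphi(5+\varepsilon,6)$ and $\varphi(6,5+\varepsilon)$, with $\varepsilon>0$ small. The first endpoint maximises $n\cdot y$ when $n_2\ge n_1$. There $p=(1,9)$ gives $f=(-300,324)+O(\varepsilon)$, so $n\cdot f>0$ if $n_2>0$. If $n_2\le0$, then $p=(5,5)$ gives $f<0$ and again $n\cdot f>0$. The other endpoint is symmetric, and $\psi>m$ on $K$. Hence $K$ is strictly viable. For $\beta$ close to one, its midpoint is an equilibrium payoff. It gives both players $w_i>5.5$, although the stage rewards have constant sum and value $5$.}
\end{ex}

\begin{rk}{\rm
By Theorem \ref{t4}$(a)$, with one regime and $\gamma_i\ge\rho_i$ for all $i$, the Pareto frontier of $\psi(L)$ does not depend on risk aversion. With several regimes, risk aversion also enters through $G_e$, since jumps are averaged in the scale $y$. System (\ref{sys}) describes the stochastic differential utility of Duffie and Epstein (1992) on a finite Markov chain. The vector $n$ in (\ref{via}) plays the role of the variable welfare weights used by Dumas et al. (2000) to study efficient allocations without incentive constraints.}
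\end{rk}

\section{Conclusions}\label{s5}

For finite games with positive utilities and public randomisation that satisfy (A1)--(A3), the largest viable family is the Epstein-Zin counterpart of the set of feasible and individually rational payoffs. It is the limit of the equilibrium payoff sets for almost all utilities. When $\gamma_i\ge\rho_i$ for all players, it is the limit for all utilities, provided that there is one regime or the minmax vectors are feasible. The ordering of $\gamma$ and $\rho$ does not affect the solvability of the one-agent problems of Ja\'skiewicz and Nowak (2024). In games with one regime, it decides whether patience always makes efficiency attainable.

We do not know whether the exceptional null set in Theorem \ref{t2} can be removed in the remaining cases. Our proofs also do not cover unbounded or vanishing per-period utilities, or games without public randomisation.

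\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abreu, D., Pearce, D., Stacchetti, E., 1990. Toward a theory of discounted repeated games with imperfect monitoring. Econometrica, 58, 1041-1063.

Bansal, R., Yaron, A., 2004. Risks for the long run: a potential resolution of asset pricing puzzles. J. Finance, 59, 1481-1509.

Chen, B., Takahashi, S., 2012. A folk theorem for repeated games with unequal discounting. Games Econ. Behav., 76, 571-581.

Duffie, D., Epstein, L.G., 1992. Stochastic differential utility. Econometrica, 60, 353-394.

Dumas, B., Uppal, R., Wang, T., 2000. Efficient intertemporal allocations with recursive utility. J. Econom. Theory, 93, 240-259.

Dutta, P.K., 1995. A folk theorem for stochastic games. J. Econom. Theory, 66, 1-32.

Epstein, L.G., Zin, S.E., 1989. Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework. Econometrica, 57, 937-969.

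Fink, A.M., 1964. Equilibrium in a stochastic $n$-person game. J. Sci. Hiroshima Univ. Ser. A-I, 28, 89-93.

Fudenberg, D., Levine, D.K., 1994. Efficiency and observability with long-run and short-run players. J. Econom. Theory, 62, 103-135.

Fudenberg, D., Levine, D.K., Maskin, E., 1994. The folk theorem with imperfect public information. Econometrica, 62, 997-1039.

Fudenberg, D., Maskin, E., 1986. The folk theorem in repeated games with discounting or with incomplete information. Econometrica, 54, 533-554.

Fudenberg, D., Yamamoto, Y., 2011. The folk theorem for irreducible stochastic games with imperfect public monitoring. J. Econom. Theory, 146, 1664-1683.

H\"orner, J., Sugaya, T., Takahashi, S., Vieille, N., 2011. Recursive methods in discounted stochastic games: an algorithm for $\delta\to1$ and a folk theorem. Econometrica, 79, 1277-1318.

Ja\'skiewicz, A., Nowak, A.S., 2024. Stochastic dynamic programming under recursive Epstein-Zin preferences. arXiv preprint.

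Ja\'skiewicz, A., Nowak, A.S., 2026. On the Bellman equation in recursive stochastic dynamic programming with the CES aggregator. arXiv:2607.23475.

Kochov, A., Song, Y., 2023. Intertemporal hedging and trade in repeated games with recursive utility. Econometrica, 91, 2333-2369.

Kreps, D.M., Porteus, E.L., 1978. Temporal resolution of uncertainty and dynamic choice theory. Econometrica, 46, 185-200.

Lehrer, E., Pauzner, A., 1999. Repeated games with differential time preferences. Econometrica, 67, 393-412.

Marinacci, M., Montrucchio, L., 2010. Unique solutions for stochastic recursive utilities. J. Econom. Theory, 145, 1776-1804.

P\k{e}ski, M., Wiseman, T., 2015. A folk theorem for stochastic games with infrequent state changes. Theoretical Econ., 10, 131-173.

Puterman, M.L., 1994. Markov Decision Processes: Discrete Stochastic Dynamic Programming. New York, Wiley.

Ren, G., Stachurski, J., 2021. Dynamic programming with value convexity. Automatica, 130, 109641.

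Stachurski, J., Zhang, J., 2026. Isomorphic dynamic programs. arXiv:2605.22076.

Sugaya, T., 2015. Characterizing the limit set of perfect and public equilibrium payoffs with unequal discounting. Theoretical Econ., 10, 691-717.

\endgroup
\end{document}
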